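# Path-Trees Do Not Determine Graphs, and Comparing Them Is PSPACE-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

The Path-Tree of a node arranges all simple paths that start at the node by their common prefixes. It is the object behind the analysis of Path Neural Networks, and it is also known as the tree of self-avoiding walks. We study Path-Trees of unrestricted height. We prove that they do not determine a graph, even when they are annotated recursively for any number of rounds and combined with the $k$-dimensional Weisfeiler-Leman algorithm. On labeled graphs, the dimension $k$ must still grow linearly with the number of nodes. We also prove that deciding whether two nodes have isomorphic Path-Trees is PSPACE-complete. Hardness holds for every invariant between plain Path-Trees and their $k$-dimensional annotated version, although graph isomorphism itself is decidable in quasipolynomial time. Finally, we obtain two non-isomorphic Cayley graphs of the same free group whose trees of self-avoiding walks are isomorphic. All three results come from one construction.

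## 1 Introduction

Message passing graph neural networks (GNNs) see a node through the tree of walks that start there. This bounds their expressive power by the $1$-dimensional Weisfeiler-Leman algorithm, $1$-WL (Xu et al., 2019; Morris et al., 2019). Michel et al. (2023) proposed to replace walks by simple paths. They introduced Path-Trees as the counterpart of WL-Trees, and Path Neural Networks (PathNNs), which aggregate recursively annotated paths.

Paths are powerful. Already at length four, PathNNs with distance encoding separate many strongly regular graphs, and no fixed level of the WL hierarchy contains path aggregation at all lengths (Graziani et al., 2024). A long path can visit every node, and its continuations depend on all the nodes it has visited. Lower bounds from pebble games, in which only a few nodes are remembered, therefore do not apply.

Two basic questions arise. Do Path-Trees of full height determine the graph, at least after annotation? And can the information they hold be compared without exponential work? We answer the first question in the negative, and show that the comparison problem is PSPACE-complete.

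The key observation is that the continuations of a path depend on which nodes were used, but not on the order in which they were used. We build a gadget that enforces a parity constraint. A path can inspect it from the outside only by using up two nodes whose exchange reverses the constraint. A separate entrance permits inspection, but only if the path has not touched that entrance earlier. This lets the history of a path encode a truth assignment.

Our contributions are the following:

- For every $k$, we give connected non-isomorphic graphs that cannot be separated by recursively annotated Path-Trees of full height, even when the annotations are attached to $k$-tuples of nodes.
- We prove that isomorphism of Path-Trees is PSPACE-complete, for nodes and for graphs, with or without annotations.
- We show that the tree of self-avoiding walks does not determine a Cayley graph.

## 2 Related Work

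**GNNs that process paths.** Following Michel et al. (2023), Graziani et al. (2024) studied color refinement on multisets of paths. They showed that, with distance information, it counts cycles and is incomparable with the WL hierarchy. Paolino et al. (2024) aggregate paths between the neighbors of a node. Chen et al. (2022) pass messages along a variant of the Path-Tree, and Bause et al. (2024) report that this variant and other pruned trees are incomparable with WL-Trees. The refinement studied here keeps the whole branching structure of the paths, has no bound on their length, and contains $k$-WL by definition.

**Trees of self-avoiding walks.** Godsil (1981) used the Path-Tree to study the matching polynomial. A variant underlies the counting algorithm of Weitz (2006), and Beffara and Huynh (2017) study the tree for lattices. The much coarser sequence of path counts is known not to determine a graph (see Bakalarski and Zygadło, 2015).

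**Lower bounds and complexity.** Our outer layer is the parity construction of Cai, Fürer and Immerman (1992). Our encoding of existential quantifiers is a linear version of the forcing technique from bisimulation games (Jančar and Srba, 2008). Storing a structure in the connection set of an abelian Cayley graph is a folklore idea. The gates and fuses of Section 3.3, which control paths of arbitrary length, are new to our knowledge.

For fixed $k$, equivalence under $k$-WL is P-complete (Grohe, 1999). Böker et al. (2019) found homomorphism-count invariants whose equivalence problems are much harder. Lohrey et al. (2015) proved PSPACE-hardness of isomorphism for trees given by nonlinear grammars. Such a grammar can prescribe each expansion, whereas an undirected graph allows a path to take every shortcut.

## 3 Path-Tree Refinement

We first fix notation and state the results. We then describe the construction and its complexity.

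### 3.1 Notation

Graphs are simple and undirected. They are finite except in Theorem 3.7, and they may carry node labels. We write $\{\!\!\{\cdot\}\!\!\}$ for multisets and $G-W$ for $G$ with the nodes in $W$ deleted. Paths never repeat a node.

The *Path-Tree* $T(G,v)$ has one tree node for each path starting at $v$. The parent of a path is obtained by removing its last node. If $G$ is labeled, each path carries the label of its last node. This is the $\mathcal{AP}$-Tree of Michel et al. (2023) at full height. Isomorphisms of trees preserve roots and labels. We will repeatedly use the following fact:

$$\text{the subtrees at the children of the root of } T(G,v) \text{ are the trees } T(G-v,u),\quad u\in\mathcal N(v). \tag{1}$$

For a tuple $\mathbf v$ of nodes, the atomic type $\operatorname{atp}(\mathbf v)$ records the labels of its entries and the equalities and adjacencies among them. We write $\mathbf v[i\leftarrow u]$ for $\mathbf v$ with its $i$-th entry replaced by $u$.

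A *formula* is a quantified Boolean formula $\Phi=Q_1X_1\cdots Q_dX_d\,\varphi$, where $\varphi$ is a disjunction of nonempty conjunctions of literals, called terms. Deciding whether a formula is true is PSPACE-complete (Stockmeyer and Meyer, 1973).

### 3.2 Theoretical Framework

A small example shows how Path-Trees lose information.

**Proposition 3.1.** *Two nodes can have isomorphic Path-Trees and non-isomorphic WL-Trees.*

Indeed, join a new node $v$ to two nodes of a $4$-cycle, either adjacent or opposite. By (1), in both cases $T(G,v)$ consists of a root and two copies of the Path-Tree of the cycle. The numbers of walks of length three from $v$ are $14$ and $12$, respectively. Thus the first assertion of Theorem 3.3 of Michel et al. (2023) does not hold as stated, and we do not use it.

Annotating nodes with their degrees repairs this example. We therefore allow a very general form of annotation.

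**Definition 3.2** ($k$-dimensional Path-Tree refinement). For $\mathbf v\in V^k$, let $c_0(\mathbf v)=\operatorname{atp}(\mathbf v)$. Given $c_t$, label each node $u$ by

$$\lambda_t^{\mathbf v}(u)=\big(\operatorname{atp}(\mathbf v,u),\,c_t(\mathbf v[1\leftarrow u]),\dots,c_t(\mathbf v[k\leftarrow u])\big),$$

and set

$$c_{t+1}(\mathbf v)=\Big(c_t(\mathbf v),\ \{\!\!\{\,T(G,w)\text{ labeled by }\lambda_t^{\mathbf v}\ :\ w\in V\,\}\!\!\}\Big).$$

We write $G\equiv_k H$ if the two graphs have the same multiset of colors $c_t$ for every $t$.

Keeping only the roots of the trees gives the folklore $k$-WL algorithm. With the full trees, the case $k=2$ already bounds the usual path-based architectures.

**Lemma 3.3.** *Consider a model that updates the feature of each node $v$ by an arbitrary function of $T(G,v)$, labeled with the current features and the distances from $v$. Suppose that its readout is a function of the multiset of final features. If $G\equiv_2H$, the model has the same output on $G$ and $H$, for any number of layers.*

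This covers PathNN-$\mathcal{SP}^+$, PathNN-$\mathcal{AP}$ with distance encoding, and the refinements of Graziani et al. (2024) and Paolino et al. (2024), at every path length. We now state our main theorem.

**Theorem 3.4.** *Fix $k\ge1$. From a formula $\Phi$, one can construct in polynomial time two connected, unlabeled, non-isomorphic graphs $G^+$ and $H^+$ on the same node set, together with a node $r$, such that:*

*(a) If $\Phi$ is true, then $G^+\equiv_k H^+$ and $T(G^+,r)\cong T(H^+,r)$.*

*(b) If $\Phi$ is false, then $T(G^+,r)\not\cong T(H^+,u)$ for every node $u$.*

Fixing one true formula, and using the size bounds of Section 3.4, settles the first question.

**Corollary 3.5.** *For every $k$, there are connected non-isomorphic graphs $G\equiv_k H$. They can be chosen labeled with $O(k)$ nodes, or unlabeled with $O(k^2)$ nodes.*

Dimension $n$ trivially identifies graphs on $n$ nodes. Hence the worst-case dimension needed on labeled graphs is $\Theta(n)$, just as it is without Path-Trees.

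Part (a) of the theorem concerns the strongest invariant in our family, and part (b) the weakest. Together with Section 3.4, this gives the following.

**Corollary 3.6.** *The following problems are PSPACE-complete on connected unlabeled graphs:*

1. *deciding whether two nodes have isomorphic Path-Trees;*
2. *deciding whether two graphs have the same multiset of Path-Trees;*
3. *deciding whether $G\equiv_k H$, for any fixed $k\geq 1$.*

*Moreover, equivalence is PSPACE-hard for every graph invariant that is at least as expressive as the multiset of Path-Trees and at most as expressive as $\equiv_k$ for some fixed $k$.*

Unless $\mathrm P=\mathrm{PSPACE}$, no polynomial-time model has expressive power in this range. In contrast, isomorphism is a finer relation and is decidable in quasipolynomial time (Babai, 2016).

Our last result concerns vertex-transitive graphs, each of which has a single Path-Tree up to isomorphism.

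**Theorem 3.7.** *Some finitely generated free group has two finite generating sets whose Cayley graphs are not isomorphic but have isomorphic trees of self-avoiding walks.*

In particular, these Cayley graphs have equally many self-avoiding walks of every length. The remaining proofs are in Appendix A.

### 3.3 Construction

We first build labeled graphs. Their nodes are partitioned into *cells*, and each node is labeled by the name of its cell. Some cells are called *registers*. A register is a *wire* (three nodes), a *hub* (six nodes), or a single node. Each register has a fixed reference order. A wire will represent an unknown in $\mathbb F_2$, namely the parity of a permutation of its nodes.

A *copy* of a register $C$ is a new cell joined to $C$ by a perfect matching. It inherits the order of $C$.

**Pins.** A *pin* on a wire or hub $C$ is an alternating sequence of $|C|+1$ single nodes and $|C|$ copies of $C$, called layers. Each single node is joined to all nodes of the layers next to it in the sequence. A path can record an order of $C$ by using the copy of a different node in each layer.

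**Boxes.** A *box* is built on a set $P$ of $q$ *ports*, which is a union of cells that copy registers. Fix an order of these cells, so that $P$ is ordered. Choose integers $L_p\ge 2q+1$ that are constant on each port cell. We take $L_p=2q+1$ except in Appendix A.6. Besides its ports, the box contains:

- for each port $p$, a *rim*, which is the cycle on $\{p\}\times\mathbb Z_{L_p}$ with every node joined to $p$;
- a *word* for each $a\in\prod_{p}\mathbb Z_{L_p}$, joined to the rim nodes $(p,a_p)$ for all $p \in P$.

The rims of one port cell form a cell, and the words form a cell. The box has a *twist* in $\mathbb F_2$. We join $a$ to $a+f$ for every word $a$ and every bijection $f\colon P\to\{1,\dots,q\}$ whose parity equals the twist. Such an edge determines $f$, since $f(p)$ is the distance along the rim between $(p,a_p)$ and $(p,a_p+f(p))$.

A box imposes a parity constraint on its ports. The constraint is stored in edges, so that fixing a single node fixes at most one port. This is what will make annotations useless.

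**Gates.** A *gate* has an *output* wire $z$ and a *key* $K$, which is another wire or a single node. Its *interior* consists of:

- a hub $S=z\times\{0,1\}$, where $(\alpha,0)$ and $(\alpha,1)$ are joined to $\alpha\in z$;
- a box $D_1$ whose port cells are three copies of $S$ and two copies of $K$;
- a box $D_2$ whose port cells are three copies of $S$, two copies of $K$, and an *indirect copy* of $z$, in which the port for $\alpha$ is joined to $(\alpha,0)$ and $(\alpha,1)$ instead of $\alpha$;
- a pin on $S$.

Every node of $K$ is joined to the last node of this pin and to all words of $D_1$ and $D_2$. Note that edges leaving $D_i$ end in $S\cup K$. Edges leaving the interior either end in $K$ or go from $S$ to $z$.

**Modules.** Let $B$ be a connected cubic graph on $O(k)$ vertices in which deleting any set of at most $4k$ vertices leaves a component with more than $|V(B)|/2$ vertices. Such graphs exist because, for some $h>0$, there are cubic graphs of every large even order with edge expansion at least $h$ (Bollobás, 1988). If all remaining components had at most half of the vertices, we would have $h(|V(B)|-4k)\le12k$.

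Create a wire $x_e$ for each edge $e$ of $B$. For each vertex $b$ of $B$, create a *module*. It has a single node for each literal $X_i$ and $\neg X_i$. Apart from the shared wires $x_e$, which belong to no module, it has its own wire for each unknown in the following equations over $\mathbb F_2$:

$$s_0+\textstyle\sum_{e\ni b}x_e=0, \tag{2}$$

$$s_i+s_{i-1}=0\qquad\text{if }Q_i=\forall, \tag{3}$$

$$s_i+y_i+[X_i]=0,\qquad s_i+y_i+s_{i-1}+[\neg X_i]=0\qquad\text{if }Q_i=\exists, \tag{4}$$

$$m_j+[\ell]=0\qquad\text{for each literal }\ell\text{ of the }j\text{-th term}, \tag{5}$$

$$s_d+\textstyle\sum_j m_j=0. \tag{6}$$

Each occurrence of $[\ell]$ is a new wire. It is the output of a *literal gate* whose key is the literal node $\ell$.

The *fuses* of the module are the three wires $x_e$ with $e\ni b$, the wires $y_i$, and all wires $[\ell]$. For each fuse $K$, each equation $E$ and each $j\in\{1,2\}$, create a *slack gate* with key $K$ and a new output wire $z(K,E,j)$. Add this wire to the left side of $E$.

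Each resulting equation $z_1+\dots+z_N=0$ is split, using new *partial-sum wires*, into

$$z_1+z'_1=0,\qquad z'_{i-1}+z_i+z'_i=0\quad(1<i<N),\qquad z'_{N-1}+z_N=0.$$

Each piece receives an *equation box* whose port cells are copies of its two or three wires. We call the last of these boxes *the box of $E$*.

**Tracks.** Pins are connected in series by joining the last node of one to the first node of the next. Connect pins on all wires $x_e$ in series, and let $r$ be the first node of the series. Continue from its last node by a path of single nodes $J_0^b$, one for each $b\in V(B)$. None of these nodes belongs to a module.

The *track* of module $b$ continues from $J_0=J_0^b$. For $i=1,\dots,d$:

- If $Q_i=\forall$, join $J_{i-1}$ to both literal nodes of $X_i$.
- If $Q_i=\exists$, join $J_{i-1}$ to the first node of a pin on $y_i$, and join the last node of that pin to both literal nodes of $X_i$.
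- In either case, join both literal nodes to a new single node $J_i$.

After $J_d$, the track runs in series through pins on all wires of the module other than the $y_i$. Its last node $J_*$ is joined to all words of the module's equation boxes and to all nodes of its gates' output wires.

Let $G_\tau$ be the resulting connected graph when each box $D$ has twist $\tau(D)$. All these graphs have the same nodes, and they differ only in edges between words. Let $\tau_b$ be $1$ on the box of equation (2) in module $b$, and $0$ elsewhere. Fix $b_0\in V(B)$ and put

$$G=G_0,\qquad H=G_{\tau_{b_0}}.$$

**Removing labels.** Number the cells $1,2,\dots$, and let $M$ be the maximum degree plus one. The graphs $G^+$ and $H^+$ are obtained by attaching $Mi$ new leaves to every node of cell $i$ and then discarding the labels.

### 3.4 Time and Space Complexity

Every box has at most $27$ ports, so its size is bounded by an absolute, though very large, constant. A module has polynomially many boxes and pins. The construction therefore takes polynomial time. For fixed $\Phi$, the graphs $G$ and $H$ have $O(k)$ nodes and bounded degree, so $G^+$ and $H^+$ have $O(k^2)$ nodes.

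For membership in PSPACE, note that two rooted labeled trees are isomorphic exactly when their root labels agree and every child subtree of either root has equally many isomorphic copies under both roots. For Path-Trees this recursion has depth at most $n$, and each call stores a constant number of paths and counters. The same counting compares multisets of trees. For fixed $k$, we store the current joint partition of the $2n^k$ tuples of the two graphs and refine it by these tests until it is stable.

## 4 Conclusion

Path-Trees of full height do not determine a graph, and no annotation scheme of bounded dimension in the sense of Definition 3.2 repairs this. Comparing them is nevertheless PSPACE-complete. These are worst-case results, and our graphs are far too large to serve as benchmarks. Finding small examples remains open. So does the complexity of equivalence for models that keep only multisets of paths, to which our incompleteness result applies but our hardness proof does not.

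## References

Babai, L. Graph isomorphism in quasipolynomial time. *STOC*, 2016.

Bakalarski, S. and Zygadło, J. On path sequences of graphs. arXiv:1511.05384, 2015.

Bause, F., Moustafa, S., Langguth, J., Gansterer, W. N., and Kriege, N. M. On the two sides of redundancy in graph neural networks. *ECML PKDD*, 2024. arXiv:2310.04190.

Beffara, V. and Huynh, C. B. Trees of self-avoiding walks. arXiv:1711.05527, 2017.

Böker, J., Chen, Y., Grohe, M., and Rattan, G. The complexity of homomorphism indistinguishability. *MFCS*, 2019.

Bollobás, B. The isoperimetric number of random regular graphs. *European Journal of Combinatorics*, 1988.

Cai, J.-Y., Fürer, M., and Immerman, N. An optimal lower bound on the number of variables for graph identification. *Combinatorica*, 1992.

Chen, R., Zhang, S., U, L. H., and Li, Y. Redundancy-free message passing for graph neural networks. *NeurIPS*, 2022.

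Godsil, C. D. Matchings and walks in graphs. *Journal of Graph Theory*, 1981.

Graziani, C., Drucks, T., Jogl, F., Bianchini, M., Scarselli, F., and Gärtner, T. The expressive power of path-based graph neural networks. *ICML*, 2024.

Grohe, M. Equivalence in finite-variable logics is complete for polynomial time. *Combinatorica*, 1999.

Jančar, P. and Srba, J. Undecidability of bisimilarity by defender's forcing. *Journal of the ACM*, 2008.

Lohrey, M., Maneth, S., and Peternek, F. Compressed tree canonization. arXiv:1502.04625, 2015.

Michel, G., Nikolentzos, G., Lutzeyer, J., and Vazirgiannis, M. Path neural networks: Expressive and accurate graph neural networks. *ICML*, 2023.

Morris, C., Ritzert, M., Fey, M., Hamilton, W. L., Lenssen, J. E., Rattan, G., and Grohe, M. Weisfeiler and Leman go neural: Higher-order graph neural networks. *AAAI*, 2019.

Paolino, R., Maskey, S., Welke, P., and Kutyniok, G. Weisfeiler and Leman go loopy: A new hierarchy for graph representational learning. *NeurIPS*, 2024.

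Stockmeyer, L. J. and Meyer, A. R. Word problems requiring exponential time. *STOC*, 1973.

Weitz, D. Counting independent sets up to the tree threshold. *STOC*, 2006.

Xu, K., Hu, W., Leskovec, J., and Jegelka, S. How powerful are graph neural networks? *ICLR*, 2019.

## A Proofs of the Statements in Section 3.2

Sections A.2 to A.4 prove Theorem 3.4 for the labeled graphs $G$ and $H$. Section A.5 transfers it to $G^+$ and $H^+$.

### A.1 Proof of Lemma 3.3

Let $c$ be the jointly stable coloring of pairs in the two graphs. It is stable under folklore $2$-WL, so $c(v,u)$ determines both $c(u,u)$ and the distance from $v$ to $u$. Moreover, $c(v,v)$ determines $T(G,v)$ labeled by $u\mapsto c(v,u)$, because atomic types identify the tree rooted at $v$. By induction on the layers, the feature of $v$ is a function of $c(v,v)$, the same function in both graphs. The multisets of these colors agree. ∎

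### A.2 Proof of Theorem 3.4: Switches and Non-Isomorphism

A *switch* is a permutation of the nodes obtained as follows.

1. Choose a permutation $g$ of every wire, and fix all single nodes.
2. On each hub, use $(\alpha,i)\mapsto(g\alpha,i+\varepsilon_\alpha)$ for some bits $\varepsilon_\alpha$. This permutation has parity $\sum_\alpha\varepsilon_\alpha$.
3. Permute every copy, direct or indirect, in the same way as its register.
4. In each box, choose shifts $\theta_p$ and extend the permutation $g$ of the ports by
$$(p,i)\mapsto(gp,i+\theta_p),\qquad a\mapsto a^*,\quad\text{where }a^*_{gp}=a_p+\theta_p. \tag{7}$$

Let $\delta(C)\in\mathbb F_2$ be the parity of the permutation on register $C$, so that $\delta=0$ on single nodes. For a box $D$, let $\partial\delta(D)$ be the sum, over its port cells, of $\delta$ of the copied register. In a gate,

$$\partial\delta(D_1)=\delta(S),\qquad \partial\delta(D_2)=\delta(S)+\delta(z). \tag{8}$$

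**Lemma A.1.**

*(i) A switch with parities $\delta$ is a cell-preserving isomorphism $G_\tau\to G_{\tau+\partial\delta}$.*

*(ii) For every $\delta$ and every node $v$, some switch with parities $\delta$ fixes $v$. It can be chosen to be the identity on each wire with $\delta=0$, on each hub with $\delta(S)=\delta(z)=0$, and on each box whose ports it fixes.*

*(iii) A node of module $b$ can be sent to any other node of its cell by a switch with $\delta=0$. This switch moves only nodes of module $b$, of adjacent modules, and of the wires $x_e$ with $e\ni b$ and their pins.*

*Proof.* (i) Formula (7) sends the edge $\{a,a+f\}$ to $\{a^*,a^*+f\circ g^{-1}\}$. The parity of $g$ on the ports of $D$ is $\partial\delta(D)$. All other edges are preserved by construction.

(ii) A node is tied to at most one register node: itself, the node it copies, or the node copied by the port of its rim. On a wire with $\delta=1$, use a transposition. On a hub with $\delta=1$, set exactly one $\varepsilon_\alpha$ to $1$. Since wires have three nodes, these choices can fix any prescribed node of a wire or hub. Use zero shifts, unless $v$ is a word $a$. In that case, use $\theta_p=a_{gp}-a_p$ in its box.

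(iii) The rotations of a wire are even and act transitively on it. On a hub, combine a rotation of the output wire with zero or two nonzero bits $\varepsilon_\alpha$. This also handles copies, and shifts act transitively on each rim and on the words. At most one wire is moved, and it belongs to module $b$ or is some $x_e$ with $e\ni b$. ∎

To *flip* a set of unknowns, put $\delta=1$ on their wires, give the partial-sum wires the corresponding partial sums, put $\delta=0$ elsewhere, and apply part (ii). This changes the twist of the box of each equation by the number of flipped unknowns in that equation. It also changes the twist of $D_2$ in each gate whose output is flipped. No other twist changes, since each box of a gate copies the key twice.

**Lemma A.2.** *No isomorphism $G\to H$ preserves every wire, hub, port cell, rim cell and word cell.*

*Proof.* Suppose that $g$ is such an isomorphism, with parities $\delta$ on the wires and hubs. It permutes each port cell in the same way as the copied register. For an indirect copy, this holds because $\alpha$ and its port have the same neighbors in $S$. Also, $g$ maps the rim of $p$ isometrically onto the rim of $gp$. Hence a word edge with bijection $f$ is sent to one with bijection $f\circ g^{-1}$, and so $\partial\delta=\tau_{b_0}$.

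By (8), $\delta$ vanishes on the output of every gate. Summing over the pieces of each equation shows that $\delta$ satisfies (2)–(6), except that (2) has right side $1$ in module $b_0$. Equations (5) and (6) give $\delta(s_d)=0$. Equations (3) and (4) then give $\delta(s_0)=0$ in every module. Summing (2) over all modules counts each $x_e$ twice and yields $0=1$. ∎

### A.3 Proof of Theorem 3.4(a)

Write $T_\tau(W,v)=T(G_\tau-W,v)$, and write $\tau+D$ for $\tau$ with the twist of box $D$ changed. In the next two lemmas, all trees are labeled by one fixed labeling $\lambda$ of the common node set.

**Lemma A.3** (A used key hides its gate). *Consider a gate with key $K$ and interior $I$, and let $\lambda$ be constant on each cell of $I$. Suppose that $W$ meets $K$, that $v\notin W$, and that $W\cup\{v\}$ avoids $I$. Then, for every $\tau$ and $i\in\{1,2\}$,*

$$T_\tau(W,v)\cong T_{\tau+D_i}(W,v).$$

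*Proof.* For arbitrary $W$ and $v\notin W$, call the displayed assertion $A_i(W,v)$. A node $v\notin D_i$ has the same neighbors in both graphs. For such a node, (1) reduces $A_i(W,v)$ to the assertions $A_i(W\cup\{v\},u)$ for its neighbors $u\notin W$. The inductions below are on the number of nodes outside $W$.

*Step 1. If $W$ avoids $D_i$ and contains two nodes of the same register $C\in\{S,K\}$, then $A_i(W,v)$ holds for every $v\notin W$.*

The box $D_i$ has at least two port cells that copy $C$. Choose one such that $v$ lies neither in it nor on its rims. In this cell, exchange the copies of the two deleted nodes. Extend the exchange to $D_i$ by (7), with shifts that fix $v$, and use the identity outside $D_i$.

This map changes the twist of $D_i$. Of the edges leaving $D_i$, it fails to preserve only the two matching edges at the exchanged ports, and both end in $W$. It is therefore an isomorphism $G_\tau-W\to G_{\tau+D_i}-W$ that preserves $v$ and $\lambda$.

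*Step 2. If $W$ avoids $D_i$ and meets both $S$ and $K$, then $A_i(W,v)$ holds for every $v\notin W\cup D_i$.*

If $v\in S\cup K$, apply Step 1 to its children. Otherwise $v$ has no neighbor in $D_i$, and induction applies to its children.

*Step 3. If $W$ avoids $I$ and meets $K$, then $A_i(W,v)$ holds for every $v\notin W\cup(I\setminus S)$.*

If $v\in K$, apply Step 1 to its children. If $v\notin K\cup S$, its neighbors in $I$ lie in $S$, and induction applies.

Now let $v\in S$, put $W'=W\cup\{v\}$, and consider a child $u$. If $u\notin D_i$, Step 2 gives $A_i(W',u)$. If $u\in D_i$, then $u$ is a port. Take the switch with zero shifts that exchanges one pair $(\alpha,0),(\alpha,1)$ not containing $v$ and fixes all other register nodes. It moves only nodes of $I$, and it fixes $W'$ and $u$. By (8), it changes the twists of both boxes. Hence

$$T_{\tau+D_i}(W',u)\cong T_{\tau+D_{3-i}}(W',u)\cong T_\tau(W',u),$$

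where the second isomorphism is Step 2 for $D_{3-i}$. This proves Step 3, which contains the lemma. ∎

**Lemma A.4** (A true formula hides its module). *Suppose that $\Phi$ is true and that $\lambda$ is constant on each cell of module $b$. Then $T(G_0,w)\cong T(G_{\tau_b},w)$ for every node $w$ outside that module.*

*Proof.* The *core* of the module consists of its equation boxes, its wires other than fuses, the interiors of its slack gates, and its track after $J_d$. Every edge leaving the core ends at $J_d$ or in a fuse of the module. Call $\tau$ *simple* if it is supported on the boxes of the equations $E$ of this module. All switches below move only nodes of the module, so they preserve $\lambda$.

*Claim 1. If $W$ avoids the core and meets a fuse $K$, then $T_0(W,u)\cong T_\tau(W,u)$ for every simple $\tau$ and every $u\notin W$.*

Choose $j\in\{1,2\}$ such that $u$ is not in the interior of any gate with output $z(K,E,j)$. Flip $z(K,E,j)$ for every equation $E$ whose box is twisted, while fixing $u$. This moves only core nodes. The resulting twist is supported on the boxes $D_2$ of these slack gates. Lemma A.3 removes those twists one at a time, which proves the claim.

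In particular, suppose that a path avoids the core and ends at a fuse node. Then its subtree is the same, up to isomorphism, for all simple twists, by Claim 1 applied to its children. This settles the case where $w$ lies in a fuse, so assume that it does not.

Call a path from $w$ *quiet* if it avoids the core and the fuses. Once these nodes are deleted, each $J_i$ separates the later track from $w$, and the interior of a literal gate is attached only at its literal node. Therefore a quiet path ending at $J_i$ has used exactly one literal node for each of $X_1,\dots,X_i$. It has used no later track node and no gate interior of the module. Declaring the used literals true gives values $\xi_1,\dots,\xi_i\in\mathbb F_2$.

Define bits $\sigma_i$ and $\eta_i$ recursively, starting with $\sigma_0=1$. We maintain the invariant that, whenever $\sigma_i=1$, the formula remaining after substituting $\xi_1,\dots,\xi_i$ is true.

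- If $Q_i=\forall$, put $\sigma_i=\sigma_{i-1}$.
- If $Q_i=\exists$, put $\sigma_i=\eta_i+\xi_i\sigma_{i-1}$. Here $\eta_i=0$ if $\sigma_{i-1}=0$. Otherwise $\eta_i=1+\xi_i^*$, where $\xi_i^*$ is the least value of $X_i$ that keeps the formula true.

In the last case, $\sigma_i=1$ exactly when $\xi_i=\xi_i^*$, so the invariant holds. Note that $\eta_i$ depends only on $\xi_1,\dots,\xi_{i-1}$.

For a quiet path $\pi$, let $\tau(\pi)$ be the simple twist obtained from $\tau_b$ by flipping those $y_i$ for which $J_{i-1}\in\pi$ and $\eta_i=1$.

*Claim 2. If a quiet path $\pi$ ends at $v$, and $W$ is the set of its other nodes, then $T_0(W,v)\cong T_{\tau(\pi)}(W,v)$.*

First suppose that $v=J_d$. Assign $x_e=0$, $y_i=\eta_i$ and $s_i=\sigma_i$. Assign zero to the slack wires and to the wires of false literals. If $\sigma_d=1$, the invariant provides a true term, and we set its $m_j$ to $1$. All other $m_j$ are zero. Each wire of a true literal occurs in one equation, and we choose its value to satisfy that equation. This assignment satisfies (3)–(6) and makes the left side of (2) equal to $1$.

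The wires $y_i$ have already been flipped in $\tau(\pi)$. Flip all other unknowns of value $1$. This moves only nodes of the core, of fuses, and of interiors of literal gates, so it fixes $\pi$. The remaining twists lie in gates of true literals, whose keys are in $W$. Lemma A.3 removes them.

For $v\ne J_d$, use (1) and downward induction on the length of $\pi$. No neighbor of $v$ lies in the core, and children in fuses were treated after Claim 1. Any other child extends $\pi$ to a quiet path $\pi'$, to which induction applies. We have $\tau(\pi')=\tau(\pi)$ unless the new node is some $J_{i-1}$ with $\eta_i=1$. In that case the two twists differ by the flip of $y_i$. This flip moves only $y_i$, its pin and core nodes, so it fixes $\pi'$. Claim 2 follows.

Finally, apply Claim 2 to $\pi=(w)$. Here $\tau(\pi)=\tau_b$, up to the same flip of $y_1$ when $w=J_0$. ∎

We can now treat the annotations. Give each node a *footprint* in $V(B)$. A node of module $b$ has as its footprint $b$ and the three neighbors of $b$. A node of $x_e$, or of a layer of its pin, has the two ends of $e$. All other nodes have empty footprint. For a $k$-tuple $\mathbf v$, delete the footprints of its entries from $B$. Let $\beta(\mathbf v)$ be the remaining component with more than $|V(B)|/2$ vertices.

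**Lemma A.5.** *Suppose that $\Phi$ is true. For every $t$, every $\mathbf v$ and every $b\in\beta(\mathbf v)$, the color $c_t(\mathbf v)$ is the same in $G_0$ and $G_{\tau_b}$.*

*Proof.* We first record the following fact.

$(*)$ For $b,b'\in\beta(\mathbf v)$ and any node $w$, some isomorphism $G_{\tau_b}\to G_{\tau_{b'}}$ fixes $\mathbf v$ and $w$.

To see this, flip the wires $x_e$ along a path from $b$ to $b'$ in $\beta(\mathbf v)$, fixing $w$ by Lemma A.1(ii). Only these wires, the layers of their pins, and the modules on the path are affected. None of them contains an entry of $\mathbf v$.

Since module $b$ contains no entry of $\mathbf v$, the types $\operatorname{atp}(\mathbf v)$ and $\operatorname{atp}(\mathbf v,w)$ agree in $G_0$ and $G_{\tau_b}$. This proves the case $t=0$.

Assume the assertion for $t$. For a node $w$ and an index $i$, the sets $\beta(\mathbf v)$ and $\beta(\mathbf v[i\leftarrow w])$ share a vertex $b'$, since each contains more than half of $V(B)$. By induction, $c_t(\mathbf v[i\leftarrow w])$ agrees in $G_0$ and $G_{\tau_{b'}}$. By $(*)$, it has the same value in $G_{\tau_b}$. Thus $\lambda=\lambda_t^{\mathbf v}$ is the same function of the nodes in $G_0$ and in all $G_{\tau_b}$ with $b\in\beta(\mathbf v)$.

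For such $b$, the switches of Lemma A.1(iii) are automorphisms of $G_0$. They fix $\mathbf v$, because every node they move has $b$ in its footprint. Hence $\lambda$ is constant on each cell of module $b$.

If $w$ lies outside module $b$, Lemma A.4 now gives $T(G_0,w)\cong T(G_{\tau_b},w)$ with labels $\lambda$. If $w$ lies inside, apply Lemma A.4 to another $b'\in\beta(\mathbf v)$ and then use $(*)$. The isomorphism in $(*)$ preserves $\lambda$ because it fixes $\mathbf v$. The two multisets of trees therefore agree, and so does $c_{t+1}(\mathbf v)$. ∎

The node $r$ has empty footprint. Hence $\mathbf r=(r,\dots,r)$ has the same color in $G$ and $H$ in every round. The color $c_1(\mathbf r)$ determines the Path-Tree of $r$. By replacing entries one at a time, $c_{t+k}(\mathbf r)$ determines the multiset of all colors $c_t$. This proves part (a) for $G$ and $H$.

### A.4 Proof of Theorem 3.4(b)

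In this subsection, trees are labeled by cells. A path *ranks* a wire or hub $C$ if it contains exactly one node of each layer of the pin on $C$, and these nodes copy distinct nodes of $C$. The rank of $\alpha\in C$ is the index of the layer in which its copy is used. A single-node register is always considered ranked, with rank $1$. Ports inherit the ranks of the nodes they copy.

**Lemma A.6** (Reading a box). *Let a path $\pi$ in $G_\tau$ end with two words of a box $D$ and contain no other node of $D$. Let $f$ be the bijection of its last edge. Suppose that every register copied by $D$ is ranked by $\pi$ and has at most one node on $\pi$. Then the isomorphism type of the subtree at $\pi$ determines the function*

$$(\text{cell of }p,\ \text{rank of }p)\longmapsto f(p).$$

*Proof.* The tree node $\pi$ has exactly one child on the rim of each port $p$. Descend from this child along the rim. Among the nodes so reached, only the neighbor of the first of the two words has a word neighbor on $\pi$. It is recognized by having fewer children among the words than the usual number for its cell. Its least distance from the child is $f(p)$.

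The same child has exactly one child in a port cell, namely $p$. From $p$, descend to the register node $\alpha$ that it copies. For an indirect copy, descend through $(\alpha,0)$ or $(\alpha,1)$, at least one of which is unused. The rank of $\alpha$ is the index of the unique layer of the pin in which it has no child.

The descent fails exactly when $\alpha\in\pi$. This happens for at most one port of the cell, and that port has the one remaining rank. ∎

Suppose that $\Phi$ is false and that $\psi\colon T(G,r)\to T(H,r)$ is an isomorphism. We grow a path $\pi$ in $G$, always traversing pins in the reference order of their registers. The path $\psi(\pi)$ grows with it and visits the same sequence of cells.

Whenever $\pi$ traverses a pin on $C$, it will have used no node of $C$ except possibly the first in the reference order. Then $\psi(\pi)$ also ranks $C$. Indeed, when $\pi$ reaches layer $i\ge2$, it has a child in $C$ which in turn has children in all layers before $i$. The same must hold for $\psi(\pi)$, so its $i$-th choice differs from its earlier ones. Let $\delta(C)$ be the parity of the order recorded by $\psi(\pi)$, relative to the reference order.

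If Lemma A.6 applies to an extension of $\pi$ ending in $D$, it also applies to the image of that extension. The function read in $G$ has parity $0$. The function read in $H$ has parity $\tau_{b_0}(D)+\partial\delta(D)$. The two functions are equal, and so

$$\partial\delta(D)=\tau_{b_0}(D). \tag{9}$$

**Choosing the path.** Traverse the pins on all $x_e$. The bits $\mathbf 1_{b=b_0}+\sum_{e\ni b}\delta(x_e)$ sum to $1$ over $b\in V(B)$. Choose $b$ whose bit is $1$, go to $J_0^b$, and follow the track of that module.

At an existential variable, first traverse the pin on $y_i$, and then use the literal node that sets $\xi_i=1+\delta(y_i)$. At a universal variable, choose a value that keeps the remaining formula false. The final assignment falsifies $\varphi$. Continue to $J_*$. At this point $\delta$ is defined on every wire of the module, and $\pi$ contains no node of any wire.

**Checking the equations.** For each equation box of the module, extend $\pi$ by two adjacent words of that box. By (9), $\delta$ satisfies all equations of the module, slack terms included, with right side $\mathbf 1_{b=b_0}$ in (2).

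**Checking the gates.** Consider a gate of the module whose key is disjoint from $\pi$. This includes every slack gate and every gate of a false literal. Extend $\pi$ through the output wire $z$ to the first node of $S$, and then to its copy in the first layer of the pin. Traverse the rest of the pin and move to a node of the key. This defines $\delta(S)$.

From this one path, we can continue with two words of $D_1$ or with two words of $D_2$. Lemma A.6 applies to both extensions. Equations (8) and (9) give $\delta(S)=0$ and $\delta(z)=0$.

**The contradiction.** By the choice of $b$, equation (2) gives $\delta(s_0)=1$. At a universal variable, (3) preserves this value. At an existential variable, the equation in (4) that contains the false literal gives

$$\delta(s_i)=\delta(y_i)+\xi_i\,\delta(s_{i-1})=1.$$

Hence $\delta(s_d)=1$. But every term contains a false literal, so (5) gives $\delta(m_j)=0$ for all $j$. This contradicts (6).

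Thus $T(G,r)\not\cong T(H,r)$. Since $r$ is the only node of its cell, part (b) follows for $G$ and $H$.

### A.5 Proof of Theorem 3.4: Removing the Labels

The nodes of degree one in $G^+$ and $H^+$ are exactly the new leaves. An isomorphism would therefore preserve all cells, contradicting Lemma A.2.

In a Path-Tree rooted at an original node, a path ending in cell $i$ has at least $Mi$ and fewer than $M(i+1)$ children. A path ending at a new leaf has none. The unlabeled tree thus determines the original labeled tree. A tree rooted at a new leaf has only one child at its root, so it is not isomorphic to $T(G^+,r)$. This proves (b).

For (a), let $\bar{\mathbf v}$ be obtained from a tuple $\mathbf v$ by replacing each new leaf with its neighbor. The *pattern* of $\mathbf v$ records which entries are leaves and which entries are equal. We claim that the color $c_t(\mathbf v)$ in the enlarged graph is a function of this pattern and of $c_t(\bar{\mathbf v})$ in the labeled graph, with the same function for $G$ and $H$.

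This is clear for $t=0$. Assume it for $t$. For an original node $u$, the pattern and $\lambda_t^{\bar{\mathbf v}}(u)$ then determine both $\lambda_t^{\mathbf v}(u)$ and the multiset of labels of the leaves at $u$. Here the atomic type and the pattern supply the number of these leaves, and tell which entries of $\mathbf v$ are among them.

The enlarged tree of an original node is obtained from its old tree by relabeling and attaching these leaves. The tree of a leaf is obtained from the enlarged tree of its neighbor by moving the root to that leaf. Hence the multiset of enlarged trees is determined, which proves the claim for $t+1$.

It follows that $\mathbf r$ has the same color in $G^+$ and $H^+$ in every round. As at the end of Section A.3, this gives (a). ∎

### A.6 Proof of Theorem 3.7

Take $k=1$ and a true formula, and consider $G$ and $H$ without leaves, on their common node set $V$. Choose the rim lengths of different port cells to be distinct multiples of $3$ in $(L,2L]$, for a large $L$. Sections A.2 and A.3 apply to these lengths as well. The jointly stable coloring $c$ has the same multiset of colors in $G$ and $H$, and nodes of equal color have isomorphic $c$-labeled Path-Trees.

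**The graphs are non-isomorphic without labels.** A port $p$ has degree $L_p+1$ or $L_p+2$. Rim nodes, and nodes joined to all words of a box, have degree at least $L^2$. All other degrees are bounded independently of $L$. For large $L$, an isomorphism therefore preserves each port cell.

The rim of $p$ consists of the neighbors that lie in a triangle with $p$. The words are the remaining neighbors of rim nodes. Every wire and hub is the set of remaining neighbors of some port cell. All these cells are thus preserved, and Lemma A.2 applies.

**The graphs are 2-connected.** Each box is 2-connected, and so is each wire or hub together with its pin. These disjoint pieces are linked by matchings of size at least two, between a box and a wire or hub that it copies directly, and between a hub and its output wire. The links connect all pieces, because $B$ is connected and each equation of module $b$ contains slack wires keyed by every $x_e$ with $e\ni b$. Hence the union of the pieces is 2-connected. Every remaining node is a literal node or some $J_i$, and lies on a path with two distinct ends in this union.

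**The Cayley graphs.** Let $F$ be the free group on $V\setminus\{r\}$, and identify $r$ with its identity. Let $\Gamma(G)$ be the Cayley graph of $F$ for the set $\{u^{-1}v:uv\in E(G)\}$. This set generates $F$ because $G$ is connected. Define $\Gamma(H)$ in the same way.

The graph $\Gamma(G)$ is the union of copies of $G$ on the sets $gV$, for $g\in F$. Each element lies in $|V|$ copies, once in the role of each $v\in V$. The incidence graph of elements and copies is a tree, since contracting the edges between $g$ and $gV$ gives the standard Cayley tree of $F$. The blocks of $\Gamma(G)$ are therefore exactly these copies of $G$. Likewise, the blocks of $\Gamma(H)$ are copies of $H$. Hence $\Gamma(G)\not\cong\Gamma(H)$.

**Their trees agree.** In either Cayley graph, let $U_v$ be the tree of paths from a given element whose first step lies in the copy where that element has role $v$. Let $R_v$ be obtained by identifying the roots of all $U_w$ with $w\ne v$. A path that leaves a copy can never return to it. So $U_v$ is the finite Path-Tree of $v$, with $R_u$ attached at every non-root path that ends at $u$.

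We show by induction on $h$ that the truncations of $U_v$ and $R_v$ at height $h$ depend only on $c(v)$, and not on which of the two graphs is used. Height $0$ is trivial. For $U_v$, the claim follows from the isomorphism of the $c$-labeled Path-Trees and from the claim for the trees $R_u$ at smaller heights. For $R_v$, it then follows because the multiset of colors of $V\setminus\{v\}$ depends only on $c(v)$.

The full tree of self-avoiding walks is obtained by identifying the roots of all $U_v$. The trees of $\Gamma(G)$ and $\Gamma(H)$ thus have isomorphic truncations at every height. Both are locally finite, so König's lemma gives an isomorphism between them. ∎
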